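# Quadratic Variation of the Multipliers in the Method of Hestenes and Powell

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with $m$ inequality constraints and a Kuhn–Tucker vector, Rockafellar proved that the method of multipliers with a fixed penalty factor converges if the square roots of the minimization errors $\alpha_k$ are summable. This paper gives a quantitative form of that theorem under a weaker hypothesis. The penalty factors $r_k>0$ may vary, and only $\sum r_k\alpha_k<\infty$ is assumed. The multipliers may then trace a path of infinite length. Nevertheless, the sum of their squared increments along *any subsequence* is at most $Cm^4\log(2m)\,S$. Here $C$ is absolute, and $S$ is the squared initial distance to a Kuhn–Tucker vector plus $4\sum r_k\alpha_k$. Moreover, the multipliers make at most $1560\,mS/\lambda^2$ successive moves of size $\lambda$ or more, a bound which is best possible up to the numerical factor. If the $r_k$ are bounded away from zero, all the conclusions of Rockafellar's theorem hold as well. In general, the summability condition cannot be weakened, and the squares cannot be replaced by lower powers.

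## 1. Introduction

The method of Hestenes (Ref. 1) and Powell (Ref. 2) was extended by Rockafellar (Refs. 3–4) to the convex problem

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

With $\theta(t)=\max\{t,0\}$, the augmented Lagrangian for the penalty factor $r>0$ is

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta(y_i+2rf_i(x))^2-y_i^2\big]. \tag{2}$$

In cycle $k$, a point $x^k$ is found which minimizes $L_r(\cdot,y^k)$ to within $\alpha_k$, and the multiplier vector $y^k$ is updated. Theorem 2.1 of Ref. 3 assumes that a Kuhn–Tucker vector exists and that

$$\sum_k\sqrt{\alpha_k}<\infty. \tag{3}$$

It concludes that $\{y^k\}$ converges to a Kuhn–Tucker vector and that $\{x^k\}$ is asymptotically feasible and optimal. Variable factors $r_k$ were admitted in Ref. 5, under the condition $\sum\sqrt{r_k\alpha_k}<\infty$. Square-root summability is still used in recent work, for instance by Andrews, Carpentier, and Taylor (Ref. 6) for infeasible problems.

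We shall work under the weaker condition

$$\sum_k r_k\alpha_k<\infty. \tag{4}$$

That errors in function values need only be summable is familiar from approximate subgradient methods; see Correa and Lemaréchal (Ref. 7). Liu, Liu, and Ma (Ref. 8) have used summable tolerances in the multiplier method, for linear constraints and a different stopping rule. Bare convergence under (4) is within reach of such arguments and is not the main point here. Those arguments, however, control only the distance to the solutions, which does not prevent a sequence from circling a solution any number of times.

Our concern is how much the multipliers can move before they settle. Kohlenbach, Leuştean, and Nicolae (Ref. 9) obtained rates of metastability for quasi-Fejér sequences through covering numbers, which are exponential in $m$. When the minimization is exact, the multipliers form a proximal sequence. Daniilidis, David, Durand-Cartagena, and Lemenant (Ref. 10), following Manselli and Pucci (Ref. 11), showed that bounded proximal sequences have finite length; see also Refs. 12–13. The general length bounds in these papers have constants that are at least exponential in $m$. Under (4), the length can be infinite even for $m=1$.

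We show that the quantity which stays finite under (4) is the *quadratic variation*

$$\sup\Big\{\sum_{j=1}^N|y^{k_j}-y^{k_{j-1}}|^2\ :\ N\ge1,\ k_0<k_1<\dots<k_N\Big\}. \tag{5}$$

The supremum matters. Finiteness of (5) forces convergence, whereas square summability of consecutive increments does not even force boundedness. We bound (5) with a constant polynomial in $m$, and we determine, up to an absolute factor, the largest possible number of moves of a given size. No differentiability, error bound, or uniqueness of multipliers is needed. Estimates of this form are modeled on the variation and jump inequalities for martingales and ergodic averages (Refs. 14–15). To our knowledge, they are new for the multiplier method.

## 2. Convergence Theorem

Throughout, $X$ is a nonempty convex subset of an arbitrary real vector space, and $f_0,\dots,f_m:X\to R$ are convex, with $m\ge1$. We refer to (1) as Problem (P), write $\mu$ for its infimum, and put $f=(f_1,\dots,f_m)$. Let $y^0\in R^m$, $r_k>0$, and $\alpha_k\ge0$ be given.

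**Algorithm.** For $k=0,1,\dots$, choose $x^k\in X$ with

$$L_{r_k}(x^k,y^k)\le\inf_{x\in X}L_{r_k}(x,y^k)+\alpha_k, \tag{6}$$

and put

$$y_i^{k+1}=\theta\big(y_i^k+2r_kf_i(x^k)\big),\qquad i=1,\dots,m. \tag{7}$$

The ordinary dual function is

$$g_0(y)=\inf_{x\in X}\{f_0(x)+\langle y,f(x)\rangle\}\quad\text{if } y\ge0,\qquad g_0(y)=-\infty\quad\text{otherwise}.$$

It is concave, upper semicontinuous, and at most $\mu$. We call $\bar y$ a *Kuhn–Tucker vector* if $g_0(\bar y)=\mu>-\infty$.

**Theorem 2.1.** Let $\bar y$ be a Kuhn–Tucker vector for (P), and set

$$S_n=|y^0-\bar y|^2+4\sum_{k<n}r_k\alpha_k .$$

(a) There is an absolute constant $C$ such that, whenever $0\le k_0<\dots<k_N\le n$,

$$\sum_{j=1}^N|y^{k_j}-y^{k_{j-1}}|^2\le C\,m^4\log(2m)\,S_n. \tag{8}$$

(b) If, for such indices, $|y^{k_j}-y^{k_{j-1}}|\ge\lambda>0$ for every $j$, then

$$N\le 1560\,m\,S_n/\lambda^2. \tag{9}$$

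(c) If (4) holds, then $\{y^k\}$ has finite quadratic variation and converges. If also $\inf r_k>0$, the limit is a Kuhn–Tucker vector, and

$$\sum_k r_k^2\Big[(f_0(x^k)-\mu)^2+\sum_{i=1}^m\theta(f_i(x^k))^2\Big]<\infty. \tag{10}$$

In that case, $f_0(x^k)\to\mu$ and $\limsup f_i(x^k)\le0$ for $i=1,\dots,m$.

For fixed $r$, condition (3) implies (4), so Theorem 2.1 of Ref. 3 is contained in (c). Parts (a) and (b) place no condition on the tolerances. Section 4 shows that (4), the exponent 2 in (8), and the order of (9) are optimal. The factor $m^4\log(2m)$ is not claimed to be optimal; we prove only that it cannot be replaced by anything of smaller order than $m$.

To see what (9) means, assume (4), let $S=\lim S_n$, and divide the iterations into consecutive periods of arbitrary lengths. Starting from $y^0$, mark each iterate that lies at distance at least $\lambda/2$ from the last marked one. In a period without a new mark, any two multipliers differ by less than $\lambda$. By (9), this is so in *all but at most $6240\,mS/\lambda^2$ periods*. One cannot say in advance which periods are exceptional. Indeed, for $X=[-\tau,\tau]$, $f_0(x)=-x$, $f_1(x)=x$, and fixed $r$, the multipliers approach $\bar y=1$ in steps of size at most $2r\tau$, and $\tau>0$ is arbitrary.

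From duality theory we need one result (Ref. 4; see Ref. 3, Eq. (23)). If a Kuhn–Tucker vector exists, then for all $r>0$ and $y\in R^m$,

$$g_r(y):=\inf_{x\in X}L_r(x,y)=\max_{w\in R^m}\Big\{g_0(w)-\frac1{4r}|w-y|^2\Big\}. \tag{11}$$

The maximum is attained at a unique point, denoted by $M_r(y)$.

The proof compares each step with all the proximal points, earlier or later, whose dual value is at least as good as that of the current one. The following notion records what is needed.

**Definition 2.1.** A *chain* is a sequence $y_0,\dots,y_n$ in a Euclidean space, together with points $z_k$, real *levels* $h_k$, and *weights* $a_k\ge0$, for $1\le k\le n$, such that

$$|y_k-z_k|^2\le a_k, \tag{12}$$

$$|y_k-z_j|^2\le|y_{k-1}-z_j|^2+a_k\qquad\text{whenever } h_j\ge h_k. \tag{13}$$

Its *size* is $\rho=(D^2+A)^{1/2}$, where $D$ is the diameter of $\{y_0,\dots,y_n\}$ and $A=\sum a_k$.

The levels need not be monotone. This is essential, since an inexact step can lower the dual value. The next result is proved in Section 3.

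**Proposition 2.1.** For a chain of size $\rho$ in $R^m$ and indices $0\le k_0<\dots<k_N\le n$,

$$\sum_{j=1}^N|y_{k_j}-y_{k_{j-1}}|^2\le C_0\,m^4\log(2m)\,\rho^2,$$

where $C_0$ is absolute. If every term on the left is at least $\lambda^2>0$, then $N\le312\,m\rho^2/\lambda^2$.

**Proof of Theorem 2.1.** The function

$$w\mapsto f_0(x^k)+\langle w,f(x^k)\rangle-\frac1{4r_k}|w-y^k|^2$$

attains its maximum over $w\ge0$ at $y^{k+1}$, with value $L_{r_k}(x^k,y^k)$. By strong concavity, for $z\ge0$,

$$g_0(z)-\frac1{4r_k}|z-y^k|^2\le L_{r_k}(x^k,y^k)-\frac1{4r_k}|z-y^{k+1}|^2 .$$

Using (6), we obtain, whenever $g_0(z)$ is finite,

$$|y^{k+1}-z|^2\le|y^k-z|^2+4r_k\big[\alpha_k+g_{r_k}(y^k)-g_0(z)\big]. \tag{14}$$

Put

$$y_k=y^k,\qquad z_{k+1}=M_{r_k}(y^k),\qquad h_{k+1}=g_0(z_{k+1}),\qquad a_{k+1}=4r_k\alpha_k.$$

Taking $z=z_{k+1}$ in (14) and using (11) gives (12). Since $g_{r_k}(y^k)\le h_{k+1}$, taking $z=z_j$ gives (13). Thus $y^0,\dots,y^n$ is a chain.

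Next, take $z=\bar y$ in (14) and sum:

$$|y^n-\bar y|^2+4\sum_{k<n}r_k\big[\mu-g_{r_k}(y^k)\big]\le S_n. \tag{15}$$

The brackets are nonnegative by (11). Hence $D^2\le4S_n$ and $\rho^2\le5S_n$, and Proposition 2.1 yields (a) and (b).

Under (4), the numbers $S_n$ are bounded. Then (5) is finite by (a), and $\{y^k\}$ is a Cauchy sequence by (b). Call its limit $y^\infty$. By (12), $z_k\to y^\infty$ as well. If $\inf r_k>0$, then (15) gives $g_0(z_{k+1})\ge g_{r_k}(y^k)\to\mu$. Upper semicontinuity now shows that $g_0(y^\infty)=\mu$.

Finally, (7) implies the componentwise inequality

$$2r_kf(x^k)\le y^{k+1}-y^k. \tag{16}$$

We also have $f_0(x^k)+\langle\bar y,f(x^k)\rangle\ge\mu$ and

$$f_0(x^k)+\frac{|y^{k+1}|^2-|y^k|^2}{4r_k}=L_{r_k}(x^k,y^k)\le\mu+\alpha_k .$$

Therefore,

$$-2\langle\bar y,y^{k+1}-y^k\rangle\le4r_k\big(f_0(x^k)-\mu\big)\le4r_k\alpha_k+|y^k|^2-|y^{k+1}|^2. \tag{17}$$

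The sequence $\{y^k\}$ is bounded and its increments are square summable. Hence (4), (16), and (17) give (10). ∎

## 3. Estimates for Chains

All chains in this section lie in spaces of dimension at most $m$, and intervals of indices consist of integers. We write

$$d_k=y_k-y_{k-1},\qquad A(p,q]=\sum_{p<k\le q}a_k,\qquad \beta_k(z)=|y_{k-1}-z|^2-|y_k-z|^2+a_k .$$

The function $\beta_k$ is affine, with gradient $2d_k$. Condition (13) says that $\beta_k(z_j)\ge0$ when $h_j\ge h_k$. By telescoping,

$$\sum_{p<k\le q}\beta_k(z)\le|y_p-z|^2+A(p,q]. \tag{18}$$

**Lemma 3.1.** Any subsequence $y_{k_0},\dots,y_{k_N}$ of a chain is a chain with weights $A(k_{j-1},k_j]$. Its size is at most that of the original chain.

**Proof.** Give the $j$th step the point $z_c$ and the level $h_c$, where $c$ maximizes the level over $(k_{j-1},k_j]$. Condition (13) follows by summing over that interval. For (12), use $|y_c-z_c|^2\le a_c$ and then apply (13), with the point $z_c$, to the steps in $(c,k_j]$. ∎

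The next proof shows that a long step of small weight is, on average, nearly orthogonal to the steps in a suitable interval before it. The dimension then enters through the tensor-square argument of Welch (Ref. 16).

**Lemma 3.2.** If $|d_k|\ge\lambda>0$ for all $k$, then $n\le312\,m\rho^2/\lambda^2$.

**Proof.** We may assume that the space is $R^m$, that $\lambda=1$, and that $n\ge1$. Set $z_0=y_0$, $h_0=+\infty$, and $a_0=D^2$. Let $\omega_k=a_{k-1}+a_k$ and $\omega(I)=\sum_{k\in I}\omega_k$, so that $\omega((0,n])\le2\rho^2$.

For $j\ge1$, let $b(j)$ be the largest $b<j$ with $h_b>h_j$, and put $I_j=(b(j),j]$. Every level in $I_j$ is at most $h_j$. We have

$$|y_k-z_{b(j)}|^2\le\omega(I_j)\qquad\text{for } b(j)\le k\le j. \tag{19}$$

This follows from (12)–(13) if $b(j)\ge1$, and from $a_0=D^2$ if $b(j)=0$. Since $|d_j|\ge1$, it implies

$$\omega(I_j)\ge1/4. \tag{20}$$

Call $j$ *regular* if $\omega_j<1/(4m)$. At most $8m\rho^2$ indices are not regular. If $j$ is regular, then $I_j\ne\{j\}$ by (20), so $j\ge2$ and $h_j\ge h_{j-1}$.

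Let $v_k=d_k/|d_k|$ and $s=(2m)^{-1/2}$. Fix a regular $j$, and put

$$b=b(j-1),\qquad W=\omega(I_{j-1}),\qquad e=(z_j-z_{j-1})/|d_j|.$$

By (12), $|e-v_j|\le(2\omega_j)^{1/2}\le s$. In particular, $|e|\le2$.

For $k\in I_{j-1}$, the function $\beta_k$ is nonnegative at $z_{j-1}$ and at $z_j$. It is therefore nonnegative at the intermediate point $z_{j-1}+e$, and so

$$|\langle d_k,e\rangle|\le\beta_k(z_{j-1})+\langle d_k,e\rangle .$$

By (19) and (12), $|y_{j-1}-y_b|\le2\sqrt W$ and $|y_b-z_{j-1}|\le3\sqrt W$. Summing over $I_{j-1}$ and using (18) and (20), we get

$$\sum_{k\in I_{j-1}}|\langle d_k,e\rangle|\le9W+W+4\sqrt W\le18W. \tag{21}$$

In the Euclidean space $R^{m\times m}\times R$, define $\phi_k=(v_kv_k^T-m^{-1}\mathrm{Id},\ s)$. Then

$$\langle\phi_k,\phi_l\rangle=\langle v_k,v_l\rangle^2-s^2 .$$

Since $|\langle v_k,v_j\rangle|-s\le|\langle v_k,e\rangle|\le|\langle d_k,e\rangle|$, it follows that

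$$\langle\phi_k,\phi_j\rangle\le2|\langle d_k,e\rangle|. \tag{22}$$

For a set $I$ of indices, let $\nu(I)$ be the number of its regular elements, and let $\Phi(I)$ be the sum of the $\phi_k$ over those elements. Call $I$ *good* if

$$|\Phi(I)|^2\le76\,\nu(I)\,\omega(I).$$

Good sets have three properties.

(i) A singleton whose element is not regular is good.

(ii) A disjoint union of good sets is good, by the triangle and Cauchy–Schwarz inequalities.

(iii) If $j$ is regular and $I_{j-1}$ is good, then $I_{j-1}\cup\{j\}$ is good. Indeed, by (20)–(22), adding $\phi_j$ increases $|\Phi|^2$ by at most $72W+1\le76W$.

If $c\in I_j$, then $b(c)\ge b(j)$. Consequently, $I_j\setminus\{j\}$ is the disjoint union of the sets $I_c$ for $c=j-1,\ b(j-1),\ b(b(j-1)),\dots$, continued as long as $c>b(j)$. When $j$ is regular, $I_{j-1}$ is one of these sets. By (i)–(iii) and induction on $j$, every $I_j$ is good. Hence so is the disjoint union $(0,n]=I_n\cup I_{b(n)}\cup\cdots$.

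Let $\nu=\nu((0,n])$. The last coordinate of $\Phi((0,n])$ is $\nu s$, so

$$\nu^2/(2m)\le152\,\nu\rho^2 .$$

Thus $\nu\le304\,m\rho^2$. Adding the indices that are not regular completes the proof. ∎

For $\delta>0$, write

$$V=\sum_k|d_k|^2,\qquad V_\delta=\sum_k\min\{|d_k|,\delta\}^2 .$$

**Lemma 3.3.** A chain of size at most $\sigma$ has at most $1248\,m\sigma^2/\lambda^2$ steps with $|d_k|\ge\lambda$. Moreover,

$$V\le V_\delta+2496\,m\sigma^2\log(\sigma/\delta)\qquad\text{for } 0<\delta\le\sigma. \tag{23}$$

**Proof.** Starting from $y_0$, select each point whose distance from the last selected point is at least $\lambda/2$. If $|d_k|\ge\lambda$, then $y_k$ is selected. The first assertion therefore follows from Lemmas 3.1 and 3.2. For the second, note that

$$V-V_\delta=\int_\delta^\sigma2\lambda\,\#\{k:|d_k|\ge\lambda\}\,d\lambda .\qquad ∎$$

The logarithm in (23) is unbounded as $\delta\to0$. We remove it by induction on the dimension, a strategy used in a different form for self-contracted curves by Stepanov and Teplitskaya (Ref. 17). The following lemma supplies the direction to be discarded. A *block* $B=(p,q]$ is identified with the chain $y_p,\dots,y_q$, whose total weight is $A_B=A(p,q]$.

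**Lemma 3.4.** For a chain in a space of positive dimension, $(0,n]$ can be divided into blocks $B$, with numbers $\sigma_B\ge0$ and unit vectors $e_B$, such that $B$ has size at most $\sigma_B$ and

$$\sum_{k\in B}|\langle e_B,d_k\rangle|\le6\sigma_B. \tag{24}$$

The blocks fall into two classes, with

$$\sum_{\text{first class}}\sigma_B\le9\rho,\qquad\sum_{\text{second class}}\sigma_B^2\le380A. \tag{25}$$

In particular, $\sum_B\sigma_B^2\le461\rho^2$.

**Proof.** Assume $n\ge1$. Let $o$ be a point $z_c$ of highest level, and put $R_k=|y_k-o|$. Then

$$R_k^2\le R_{k-1}^2+a_k,\qquad R_0\le D+\sqrt A\le\sqrt2\,\rho .$$

Form the blocks successively, beginning with $p=0$. The block starting at $p$ ends at the first $q>p$ for which

$$A(p,q]\ge R_p^2/16,\qquad\text{or}\qquad R_q<R_p/2,\qquad\text{or}\qquad q=n.$$

Set $\sigma_B=3(R_p^2+A_B)^{1/2}$. The points $y_p,\dots,y_q$ lie within $\sigma_B/3$ of $o$, so the size of $B$ is at most $\sigma_B$.

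Call $B$ *heavy* if $A_B\ge R_p^2/16$. A heavy block satisfies $\sigma_B^2\le153A_B$ and $R_q^2\le17A_B$. Any other block satisfies $\sigma_B^2\le10R_p^2$, and also $R_q<R_p/2$ unless it is the last block.

The first class consists of the blocks before the first heavy one, or of all blocks if none is heavy. Their numbers $\sigma_B$ sum to at most $2\sqrt{10}\,R_0\le9\rho$. A heavy block $B$, together with the nonheavy blocks immediately following it, contributes at most

$$\big(153+10\cdot\tfrac43\cdot17\big)A_B\le380A_B$$

to the second sum. This proves (25).

If $q=p+1$, any unit vector satisfies (24). Otherwise, $A(p,q-1]<R_p^2/16$, so that $R_p>0$, and $R_k\ge R_p/2$ for $p<k<q$. Let $z$ be a point of highest level among $z_{p+1},\dots,z_{q-1}$. By (12),

$$|z-o|\ge R_p/4,\qquad |y_p-z|\le\big(1+\sqrt{17/16}+\tfrac14\big)R_p\le2.3\,R_p .$$

For $p<k<q$, the function $\beta_k$ is nonnegative at both $o$ and $z$. Thus (18) gives

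$$2\sum_{p<k<q}|\langle d_k,z-o\rangle|\le\sum_{p<k<q}\big[\beta_k(z)+\beta_k(o)\big]\le7R_p^2 .$$

Take $e_B=(z-o)/|z-o|$. These steps contribute at most $14R_p\le14\sigma_B/3$ to (24), and the last step contributes at most $2\sigma_B/3$. ∎

**Proof of Proposition 2.1.** The second assertion follows from Lemmas 3.1 and 3.2. For the first, by Lemma 3.1, it is enough to bound $V$ for an arbitrary chain. Put

$$H=3\cdot10^6m,\qquad\varepsilon=H^{-m},\qquad Q=H\varepsilon^{-2},\qquad G=10^6m^2\log Q .$$

We claim that every chain in a space of dimension $j\le m$ satisfies

$$V_\delta\le Q^j\delta\rho+jG\,(A+\varepsilon H^j\rho^2)\qquad\text{for all }\delta>0. \tag{26}$$

This is trivial for $j=0$. Assume it for $j-1$, and apply Lemma 3.4. Consider one block $B=(p,q]$, and write $\sigma=\sigma_B$ and $e=e_B$. Blocks with $\sigma=0$ contribute nothing, so suppose that $\sigma>0$.

*Subdivision.* Let $t_0=p$. While $t_i<q$, let $t_{i+1}$ be the first $k>t_i$ such that

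$$|y_k-y_{t_i}|\ge\varepsilon\sigma,\qquad\text{or}\qquad A(t_i,k]\ge\varepsilon^2\sigma^2,\qquad\text{or}\qquad k=q.$$

Suppose that this ends with $t_K=q$. Lemma 3.3, applied to the subsequence $\{y_{t_i}\}$, bounds the number of stops of the first kind. At most $\varepsilon^{-2}$ stops are of the second kind. Hence

$$K\le1248\,m\varepsilon^{-2}+\varepsilon^{-2}+1\le1250\,m\varepsilon^{-2}.$$

Deleting the steps $t_1,\dots,t_K$ leaves $K$ pieces $J=(t_i,t_{i+1}-1]$, some possibly empty. Each has diameter at most $2\varepsilon\sigma$ and total weight at most $\varepsilon^2\sigma^2$.

*Projection.* Within a piece, (12) gives $|y_k-z_l|\le3\varepsilon\sigma$ for all of its points. Therefore,

$$\big|\langle e,y_k-z_l\rangle^2-\langle e,y_{k-1}-z_l\rangle^2\big|\le6\varepsilon\sigma|\langle e,d_k\rangle|\qquad\text{for } k,l\in J.$$

It follows that the orthogonal projection of the piece onto $e^\perp$ is a chain, with the same levels and with weights $a_k+6\varepsilon\sigma|\langle e,d_k\rangle|$. Let $\tilde A_J$ and $\tilde\rho_J$ be its total weight and its size. By (24),

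$$\sum_J\tilde A_J\le A_B+36\varepsilon\sigma^2,\qquad \sum_J\tilde\rho_J^2\le4K\varepsilon^2\sigma^2+37\sigma^2\le5100\,m\sigma^2 .$$

By the Cauchy–Schwarz inequality, $\sum_J\tilde\rho_J\le2600\,m\sigma/\varepsilon$.

If $\tilde d_k$ is the projection of $d_k$, then

$$\min\{|d_k|,\delta\}^2\le\min\{|\tilde d_k|,\delta\}^2+\delta|\langle e,d_k\rangle| .$$

Each deleted step contributes at most $\delta\sigma$ to $V_\delta(B)$. The induction hypothesis, applied to the projected pieces, now gives

$$V_\delta(B)\le\Big(\frac{2600\,m}{\varepsilon}Q^{j-1}+6+K\Big)\delta\sigma+(j-1)G\big(A_B+36\varepsilon\sigma^2+5100\,m\varepsilon H^{j-1}\sigma^2\big).$$

Since $4000\,m\varepsilon^{-2}\le Q/9$ and $5200\,m\le H/461$, we obtain

$$V_\delta(B)\le\tfrac19Q^j\delta\sigma+(j-1)G\big(A_B+\tfrac1{461}\varepsilon H^j\sigma^2\big)\qquad\text{for all }\delta>0. \tag{27}$$

*Summation.* For blocks of the first class, we use (27) as it stands. For a block of the second class, we apply (27) and (23) with $\sigma Q^{-m}$ in place of $\delta$. This yields

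$$V_\delta(B)\le V(B)\le2500\,m^2(\log Q)\,\sigma^2+(j-1)G\big(A_B+\tfrac1{461}\varepsilon H^j\sigma^2\big).$$

Summing over all blocks and using (25), we find

$$V_\delta\le Q^j\delta\rho+GA+(j-1)G\,(A+\varepsilon H^j\rho^2),$$

which proves (26).

If $\rho=0$, then $V=0$. Otherwise, take $j=m$ and $\delta=\rho Q^{-m}$ in (26), and apply (23). Because $\varepsilon H^m=1$,

$$V\le(1+2496\,m^2\log Q+2mG)\rho^2\le3mG\rho^2 .$$

Finally, $3mG=3\cdot10^6m^3(2m+1)\log(3\cdot10^6m)\le C_0m^4\log(2m)$. ∎

## 4. Examples

**Example 4.1.** *Condition (4) cannot be weakened.* Let $m=1$, $X=[0,\infty)$, $f_0=0$, and $f_1(x)=x$. Every $y\ge0$ is a Kuhn–Tucker vector, and for such $y$ the function

$$L_r(x,y)=\frac{(y+2rx)^2-y^2}{4r}$$

has infimum $0$. Given any sequences $\{r_k\}$ and $\{\alpha_k\}$, start at $y^0=\bar y=0$ and choose $x^k$ so that equality holds in (6). Then $(y^n)^2=S_n$. Thus the multipliers diverge whenever (4) fails.

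**Example 4.2.** *The exponent 2 cannot be lowered.* Let $m=1$, $X=R$, $f_0(x)=-x$, $f_1(x)=x$, and $r_k=r$. The Kuhn–Tucker vector is $1$. If $t=y+2rx\ge0$, then

$$L_r(x,y)-g_r(y)=(t-1)^2/(4r).$$

We may therefore take $y^{k+1}=1+2\sqrt{r\alpha_k}$ for even $k$, and $y^{k+1}=1$ for odd $k$. With $\alpha_k=1/[(k+2)\log^2(k+2)]$, condition (4) holds. However, $\sum|y^{k+1}-y^k|^p=\infty$ for every $0<p<2$.

**Example 4.3.** *The order of (9) is exact.* Fix $m$, $r>0$, $\lambda\in(0,1)$, and an integer $T\ge1$. We construct a linear program and a run with $r_k=r$ which has $S_n=T$ and makes $(m+1)T$ successive moves of size at least $\lambda$. The path turns through the coordinate axes one after another, as in Hundal's example for alternating projections (Ref. 18).

Let $e_1,\dots,e_m$ be the standard basis. Divide each quarter circle from $e_i$ to $e_{i+1}$ into $s\ge2$ arcs of angle $\varphi=\pi/(2s)$. This gives unit vectors $v_0=e_1,\dots,v_K=e_m$, where $K=(m-1)s$. Since $(\cos\varphi)^K\to1$ as $s\to\infty$, we can choose $s$ and $\gamma\in(0,\cos\varphi)$ with $\gamma^K\ge\lambda$. Put $p_j=\gamma^jv_j$ for $j\le K$, and let $p_{K+1}=0$ and $d_j=p_j-p_{j-1}$.

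For $1\le j\le K$, let $t_j$ be the forward unit tangent at $v_j$ of the arc from $v_{j-1}$ to $v_j$. Then

$$d_j=\gamma^{j-1}\big[(\sin\varphi)\,t_j-(\cos\varphi-\gamma)\,v_j\big].$$

For $l>j$, we have $\langle t_j,p_l-p_j\rangle=\langle t_j,p_l\rangle\ge0$ and $\langle v_j,p_l-p_j\rangle\le|p_l|-|p_j|<0$. Hence

$$\langle d_j,p_l-p_j\rangle>0\qquad\text{for }1\le j<l\le K+1. \tag{28}$$

For a large integer $M$, define

$$c_j=\sum_{i=j+1}^{K+1}M^{-i}|d_i|^2\quad(0\le j\le K+1),\qquad \ell_j(y)=c_j-M^{-j}\langle d_j,y-p_j\rangle\quad(1\le j\le K+1).$$

Then $\ell_j(p_l)\le c_l$ for all $j$ and $l$, with equality for $l=j-1$ and $l=j$. Indeed, for $l>j$ the difference $c_l-\ell_j(p_l)$ equals $M^{-j}\langle d_j,p_l-p_j\rangle-O(M^{-j-1})$, which is positive by (28). For $l<j-1$, it is at least $M^{1-j}|d_{j-1}|^2-O(M^{-j})$.

Add the functions $\ell_0(y)=0$ and $\ell_{K+2}(y)=-y_1$, and let $\psi=\max_j\ell_j$. The preceding inequalities show that $\psi=\ell_j$ on the segment $[p_{j-1},p_j]\subset R^m_+$, and that $\psi(0)=0$. Let $X$ be the unit simplex in $R^{K+3}$, and define linear functions $f_0,\dots,f_m$ by the identity

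$$f_0(x)+\langle y,f(x)\rangle=-\frac1{2r}\sum_{j=0}^{K+2}x_j\ell_j(y).$$

Then $g_0=-\psi/(2r)$ on $R^m_+$. The vertex belonging to $\ell_0$ is feasible with value $0$. Thus $\mu=0$, and $\bar y=0$ is a Kuhn–Tucker vector.

Start at $y^0=0$. The vertex belonging to $\ell_{K+2}$ satisfies (6) with tolerance $1/(4r)$, and it sends the multiplier to $e_1=p_0$. Now use tolerance zero, so that $y^{k+1}$ minimizes $\psi(w)+\frac12|w-y^k|^2$ over $w\ge0$. Since $-M^{-j}d_j$ is a subgradient of $\psi$ along $[p_{j-1},p_j]$, the multipliers cross that segment in $M^j$ equal steps. They visit a point of norm at least $\lambda$ on each coordinate axis and then return to $0$.

Each such circuit adds $1$ to $S_n$ and contains $m+1$ successive moves of size at least $\lambda$. Performing it $T$ times gives the required run.

Since $\lambda$ can be arbitrarily close to $1$, neither the coefficient of $S_n$ in (8) nor that of $S_n/\lambda^2$ in (9) can be less than $m+1$. Replacing $f_0$, $f$, and $\alpha_k$ by $t^2f_0$, $tf$, and $t^2\alpha_k$, with $t>0$, multiplies every $y^k$ by $t$. The same conclusion therefore holds at every scale.
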